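# The Limits of Tractable Data Softening in Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Data softening regularizes a Probabilistic Circuit (PC) by training it on all corruptions of every sample at once. Liu and Van den Broeck showed that for deterministic PCs this takes linear time when the variables are corrupted independently. Realistic corruptions, such as bursts of errors, are correlated. We determine how much of this correlation a tractable softening rule can retain.

To every stationary augmentation process on sequences over a finite alphabet we attach a number $\Gamma\ge0$, its *residual dependence*. Suppose the clean data can be sampled efficiently and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Consider any softening rule, of any form, that is fixed independently of the circuit. If its flows can be approximated in polynomial time within a factor $2^{aK}$ on all deterministic PCs with $K$ variables, then its KL divergence rate from the process is at least $\Gamma-2a$.

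For ergodic processes that forget their remote past, this whole trade-off is attained in linear time, up to arbitrarily small slack. At $a=0$ it is attained by independent noise. Without these two conditions on the process, $\Gamma$ is still the exact threshold for running times $2^{\alpha K}$ with arbitrarily small $\alpha$, assuming the randomized Exponential Time Hypothesis. As a consequence, softening with a fixed stationary hidden Markov noise either takes linear time or is NP-hard, under randomized reductions, to approximate within an exponential factor.

## 1 Introduction

Probabilistic Circuits (PCs) are computation graphs whose structure guarantees efficient inference (Darwiche, 2003; Vergari et al., 2021). Liu and Van den Broeck (2021) turned this guarantee into a regularizer. Their *data softening* replaces each training sample by a distribution over its corruptions. The resulting dataset is exponentially large, but their Theorem 3 computes its sufficient statistics, the *flows*, in linear time on every deterministic PC. The regularizer is model-agnostic: the noise is specified once, with no reference to the circuit.

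However, that noise acts on each variable independently, whereas transmission errors come in bursts and local rearrangements affect neighboring symbols together. One might hope to extend the theorem to such augmentations. Failing that, one might design a richer tractable noise model that captures part of their correlation, or settle for approximate flows.

This paper shows exactly how much these options can achieve for stationary augmentations of sequences. We identify a quantity $\Gamma$ such that, for efficiently samplable clean data and unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every model-agnostic rule with a polynomial-time flow algorithm satisfies

$$\text{KL divergence rate from the augmentation}\;+\;2\cdot\text{error exponent of the flows}\;\ge\;\Gamma .$$

The rule need not be stationary, and need not be represented by a circuit. We also give matching constructions. For example, if bits are flipped according to an irreducible aperiodic hidden Markov model, then independent flips at the same frequency have divergence rate exactly $\Gamma$. Under the same complexity assumption, the original form of data softening is therefore optimal for this noise among all exactly tractable rules.

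**Notation** Uppercase letters $X,Y,E$ denote random sequences and lowercase letters their values. We write $Y_{i:j}=(Y_i,\dots,Y_j)$ and $[m]=\{1,\dots,m\}$. Symbols come from a fixed alphabet $\mathcal A$ of size $q\ge2$. Logarithms and entropies are in base 2. Linear-time bounds count arithmetic operations.

## 2 Two Natural Ways to Relax Data Softening

We first describe the augmentation that we would like to apply. An *augmentation process* is a stationary process $(X_i,Y_i)_{i\in\mathbb Z}$ with values in $\mathcal A^2$, where $X$ is the clean sequence and $Y$ its corruption. Let $P_K(y\mid x)$ be the law of $Y_{1:K}$ given $X_{1:K}=x$, taken to be uniform if $x$ has probability zero. The process is *samplable* if $X_{1:K}$ can be sampled in time $\mathrm{poly}(K)$ with total variation error $o(1)$. We make no computational assumption on $Y$.

The basic example is additive noise, $Y_i=X_i+E_i \bmod q$, with $E$ stationary and independent of $X$. Corruptions that depend on the input, such as local shuffles, are also covered.

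**Approximating the noise** A *softening rule* $S$ is any family of conditional distributions $S_K(y\mid x)$ on $\mathcal A^K$, one for each $K$. Its *divergence rate* from the process is

$$\mathrm{Div}(S):=\limsup_{K\to\infty}\frac1K\,\mathbb E\log\frac{P_K(Y_{1:K}\mid X_{1:K})}{S_K(Y_{1:K}\mid X_{1:K})}.$$

**Approximating the flows** The flow $F$ of an edge is the mass of softened data that passes through it (Sec. 3). A randomized algorithm has *error exponent* $a\ge0$ for $S$ if the following holds for all large $K$. Given a deterministic PC on $K$ variables, a dataset and an edge, it returns with probability at least $2/3$ a number in $[2^{-aK}F,\,2^{aK}F]$. Exact algorithms have exponent 0.

Both relaxations are governed by one quantity.

**Definition 1 (Residual dependence).** Let $\mathcal T:=\bigcap_{g\ge1}\sigma(X,Y_{\le-g})$, and define

$$h_g:=H(Y_0\mid X,Y_{\le-g}),\qquad h_\infty:=H(Y_0\mid\mathcal T),\qquad \Gamma:=h_\infty-h_1 .$$

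The process is *forgetful* if $\mathcal T=\sigma(X)$ up to null sets.

The residual dependence $\Gamma$ vanishes exactly when the $Y_i$ are conditionally independent given $\mathcal T$ (Lem. 1). For additive noise from an irreducible aperiodic Markov chain, it is the mutual information $I(E_0;E_1)$.

**Theorem 1.** *Fix a samplable augmentation process. Suppose a softening rule $S$ has a randomized polynomial-time algorithm with error exponent $a$. Then, unless $\mathsf{NP}\subseteq\mathsf{BPP}$,*

$$\mathrm{Div}(S)+2a\ \ge\ \Gamma .$$

*This holds even if the algorithm only handles one-sample datasets and root edges of deterministic, structured-decomposable PCs with full support.*

The bound persists for much larger running times under the randomized Exponential Time Hypothesis (rETH).

**Theorem 2.** *Assume rETH and fix a samplable augmentation process. For all $\delta>0$ and $d\ge1$ there is $\alpha>0$ with the following property. If $\mathrm{Div}(S)+2a\le\Gamma-\delta$, then $S$ has no algorithm with error exponent $a$ and running time $O(2^{\alpha K}|p|^d)$ on the instances of Thm. 1, where $|p|$ is the size of the PC.*

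Both theorems are proved in Sec. A.2. The matching upper bounds appear in Sec. 4.2.

## 3 Background and Motivation

**Definition 2 (Deterministic PCs).** A PC $p$ is a rooted DAG of univariate input distributions, product units, and sum units with normalized positive weights. Its size $|p|$ is its number of edges. We always require that the children of a product have disjoint variable sets (*decomposability*) and that the children of a sum have equal variable sets (*smoothness*). The PC is *deterministic* if the children of each sum have disjoint supports. It is *structured-decomposable* if all products split their variables according to one common tree.

**Definition 3 (Softened flows).** The *context* $\gamma_{n,c}$ of an edge from a sum unit $n$ to its child $c$ is the set of assignments that lie in the support of every unit on some path from the root ending with that edge. For a rule $S$ and a dataset $\mathcal D$, the flow of the edge is

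$$F_{n,c}:=\sum_{x\in\mathcal D}S_K(\gamma_{n,c}\mid x).$$

The maximum-likelihood parameters for the softened data are $\theta_{n,c}=F_{n,c}/\sum_{c'}F_{n,c'}$. Liu and Van den Broeck state the next result for independent bit flips. Their proof uses only that the softened sample is fully factorized.

**Fact 1 (Liu and Van den Broeck, 2021, Thm. 3).** *Given a deterministic PC and a fully factorized distribution, the probabilities of all contexts can be computed in time $O(|p|)$.*

Flows are linear in $S$, so a mixture of $M$ fully factorized distributions costs $O(M|p|)$ per sample.

**Motivation** Computing a flow amounts to multiplying the noise by the indicator of a context and summing. Multiplying two deterministic decomposable circuits is NP-hard (Shen et al., 2016), and #P-hard even when each is structured-decomposable (Vergari et al., 2021). In those results the reduction chooses *both* factors. They leave open whether any given noise is hard, and whether a nearby noise could be easy.

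On the positive side, Vergari et al. call a circuit *omni-compatible* if its structure is compatible with every smooth decomposable circuit, and observe that such circuits are mixtures of fully factorized models. This characterizes the reach of one multiplication algorithm, and does not exclude other algorithms or representations. Indeed, Zhang et al. (2025) multiply hidden Markov models in polynomial time with all *contiguous* circuits, whose units have intervals as variable sets, although such pairs need not be compatible.

Thm. 1 supplies a converse to Fact 1 that does not depend on the algorithm or the representation. It applies to each fixed process with $\Gamma>0$, and to every rule within divergence rate less than $\Gamma$ of that process.

## 4 Why Can't Tractable Rules Do Better?

We first explain the lower bound (Sec. 4.1). We then show that it is attained (Sec. 4.2) and derive consequences for parameter learning (Sec. 4.3).

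### 4.1 Embedding a Game in the Noise

The difficulty is that $S$ is unknown. We know that it gives fairly high probability to typical corruptions, but it may behave arbitrarily on any particular string. A reduction built from fixed gadgets has no control over it. We therefore build the circuit out of random samples.

We start from a game in which each test receives $g$ answers. Either the answers can be made to agree on every test, or they are pairwise distinct on almost every test. Each test is given an interval of positions, split into $g$ interleaved *strands*. For each test and possible answer we draw a list of sample corruptions of the interval. The circuit checks that almost every strand is copied from the list named by its answer.

If the answers agree, all strands of an interval can come from the same sample. The accepted set then contains a typical corruption with constant probability, even though the lists are short. If the answers disagree, the strands come from independent samples. Every fixed string is then unlikely to be accepted, and this bounds the expected accepted mass under *any* rule. The exponents in the two cases differ by about $h_g-h_1-\mathrm{Div}(S)$, which tends to $\Gamma-\mathrm{Div}(S)$ as $g$ grows.

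Games with this soundness property go back to Feige (1998). Finding a target sample in a list of proposals is a standard use of rejection sampling (see Harsha et al., 2010).

### 4.2 Attaining the Bound

**Theorem 3.** *Fix an augmentation process and $\delta>0$.*

1. *There is a rule $S$ with $\mathrm{Div}(S)\le\Gamma+\delta$ such that each $S_K(\cdot\mid x)$ is a mixture of at most $2^{\delta K}$ fully factorized distributions. Its flows can be computed exactly in time $O(2^{\delta K}|p||\mathcal D|)$.*
2. *If the process is forgetful, one fully factorized distribution suffices, and the time is $O(|p||\mathcal D|)$.*
3. *If the process is forgetful and ergodic, then for each $a\in(0,\Gamma/2]$ there is a rule with $\mathrm{Div}(S)+2a\le\Gamma+\delta$ that has an $O(|p||\mathcal D|)$-time algorithm with error exponent $a$.*

The proof is in Sec. A.3. Part 1 matches Thm. 2 at $a=0$ for every samplable process. Parts 2 and 3 show that neither the constant $\Gamma$ nor the coefficient 2 in Thm. 1 can be improved.

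### 4.3 Consequences for Parameter Learning

For a stationary noise process $E$ over $\mathbb Z_q$, define the rule $S^E_K(y\mid x):=\Pr[E_{1:K}=y-x]$. Let $\Gamma(E)$ be the residual dependence of the process $X\equiv0$, $Y=E$.

**Corollary 1 (Dichotomy).** *Let $E$ be a fixed stationary hidden Markov process with finitely many states and rational parameters.*

- *If $\Gamma(E)=0$, then $E$ is a finite mixture of independent processes with periodic marginals, and the flows of $S^E$ can be computed in time $O(|p||\mathcal D|)$.*
- *If $\Gamma(E)>0$, then $S^E$ has no randomized polynomial-time algorithm with error exponent below $\Gamma(E)/2$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

If the hidden chain is irreducible and aperiodic, the process is forgetful and $\Gamma(E)=H(E_0)-H(E_0\mid E_{<0})$. This is exactly the divergence rate of independent noise with the same marginal. For binary data, that noise is the rule of Liu and Van den Broeck with $\beta=\Pr[E_0=0]$.

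Sampling can estimate flows to small additive error, so one may ask whether relative error matters. It does, because the learned parameters are ratios of flows.

**Corollary 2 (Parameters).** *Fix a samplable augmentation process. Let $S$ be a rule with $\mathrm{Div}(S)<\Gamma$ whose values $S_K(y\mid x)$ are positive rationals computable in polynomial time. Let*

$$0<\delta<\min\Big\{\frac1{4q},\ \frac{\Gamma-\mathrm{Div}(S)}{6q}\Big\}.$$

*Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm computes the softened maximum-likelihood parameters of every deterministic PC to additive error $\delta$, even for one-sample datasets.*

Both corollaries are proved in Sec. A.4.

## 5 Conclusions

Under standard complexity assumptions, model-agnostic data softening can capture only as much of a samplable stationary augmentation as mixtures of independent noise can. The remaining $\Gamma$ bits per variable must be paid for in the fidelity of the noise or in the accuracy of the flows. Exact softening with correlated noise therefore requires restricting the circuit, as contiguity does, or adapting the noise to it.

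Our bounds concern rates, so they do not exclude gains of $o(K)$ bits. For processes that are not forgetful, the best polynomial-time divergence rate may exceed $\Gamma$, and we have not determined it. We have also not treated two-dimensional noise.

# Supplementary Material

## A Proofs

### A.1 Useful Lemmas

**Lemma 1.** *For every augmentation process:*

1. *$h_g$ increases to $h_\infty$.*
2. *$Kh_1\le H(Y_{1:K}\mid X_{1:K})\le Kh_1+o(K)$.*
3. *If the elements of $J\subseteq[\ell]$ are at least $g$ apart, then $H(Y_J\mid X_{1:\ell})\ge|J|h_g$.*
4. *$\Gamma=0$ if and only if the $Y_i$ are conditionally independent given $\mathcal T$.*

*Proof.* Part 1 follows from backward martingale convergence.

For part 2, apply the chain rule. Each term $H(Y_i\mid X_{1:K},Y_{1:i-1})$ is at least $h_1$. When $r<i\le K-r$, it is at most $H(Y_0\mid X_{-r:r},Y_{-r:-1})$, which tends to $h_1$ as $r\to\infty$ by martingale convergence.

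Part 3 follows from the chain rule, since each term is at least $h_g$.

For part 4, note that $\sigma(X)\subseteq\mathcal T\subseteq\sigma(X,Y_{<0})$, so $\Gamma=I(Y_0;Y_{<0}\mid\mathcal T)$. Since $\mathcal T$ is shift-invariant, $\Gamma=0$ says that every $Y_i$ is independent of its past given $\mathcal T$. ∎

By part 2,

$$\mathrm{Div}(S)=\limsup_{K\to\infty}\tfrac1K\,\mathbb E\big[-\log S_K(Y_{1:K}\mid X_{1:K})\big]-h_1.\tag{1}$$

**Lemma 2 (Covering).** *Let $P,Q$ be distributions on a finite set with $Q>0$. Let $w\ge1$ be an integer and $R=4^w$. There is a coupling of $Y\sim P$ with $(Z_1,\dots,Z_R)\sim Q^{\otimes R}$ such that*

$$\Pr\big[Y\notin\{Z_1,\dots,Z_R\}\big]\le\frac{\mathrm{KL}(P\|Q)+2}{w}.$$

*Proof.* Let $G=\{y:P(y)\le2^wQ(y)\}$ and $\mu=P(G)$. Since $r\log(1/r)\le1$ on $[0,1]$, the negative part of $\log(P/Q)$ has $P$-expectation at most 1. Markov's inequality applied to the positive part gives $1-\mu\le(\mathrm{KL}(P\|Q)+1)/w$. If $\mu=0$, any coupling therefore works.

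Otherwise, mark each $Z_r$ independently with probability $\mathbb 1[Z_r\in G]\,P(Z_r)/(2^wQ(Z_r))$. Each $Z_r$ is marked with probability $\mu2^{-w}$, and a marked sample has law $P(\cdot\mid G)$.

Toss an independent coin that shows heads with probability $\mu$. On heads, let $Y$ be the first marked sample, or a fresh sample of $P(\cdot\mid G)$ if none is marked. On tails, draw $Y$ from $P(\cdot\mid G^c)$. Then $Y\sim P$, and $Y$ misses the list with probability at most

$$1-\mu+\mu e^{-\mu2^w}\le1-\mu+2^{-w}\le 1-\mu+1/w.\qquad∎$$

A *$g$-party game* has $m$ tests and a label set $\Sigma$. Its *slots* $(t,j)\in[m]\times[g]$ are partitioned into *groups*, and each slot has a map $\pi_{t,j}:\Sigma\to\Sigma$. A *strategy* assigns a label to every group. The *answer* of slot $(t,j)$ is $\pi_{t,j}$ applied to the label of its group.

The game is *satisfiable* if some strategy makes the $g$ answers of every test equal. It is *$\varepsilon$-discordant* if, under every strategy, all but at most $\varepsilon m$ tests have pairwise distinct answers.

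Call a 3-CNF formula *sparse* if each clause has three distinct variables and each variable occurs in at most four clauses. We use rETH in the following standard equivalent form (Impagliazzo et al., 2001; Tovey, 1984): for some $\rho>0$, no bounded-error algorithm decides satisfiability of sparse formulas on $N$ variables in time $O(2^{\rho N})$.

**Lemma 3 (Games).** *For all $g\ge2$ and $\varepsilon>0$ there are constants $\Delta,A$ and reductions as follows. Each maps satisfiable formulas to satisfiable $g$-party games and unsatisfiable formulas to $\varepsilon$-discordant ones, with groups of size at most $\Delta$.*

- *(a) A polynomial-time reduction from 3SAT with $|\Sigma|\le A$.*
- *(b) For each fixed $k$, a reduction from sparse formulas on sufficiently many variables $N$, with time $O_k(2^{AN/k})$, $m=O_k(1)$ and $|\Sigma|\le2^{AN/k}$.*

*Proof.* We start from a system of binary constraints. It is satisfiable if the formula is, and otherwise every assignment violates an absolute constant fraction of its constraints. For (a), the PCP theorem provides such a system over a constant alphabet (Dinur, 2007). For (b), Guruswami et al. (2024, Thm. 1.3 and Sec. 3) provide one with $O_k(1)$ constraints and alphabet size $2^{O(N/k)}$, in time $O_k(2^{O(N/k)})$.

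Dinur's preprocessing lemma makes the degree an absolute constant. It keeps the alphabet and loses only absolute constant factors in size and gap.

We may assume that each constraint has a satisfying pair. Form the bipartite graph with constraints on the left, labeled by satisfying pairs, and variables on the right. Each edge carries the projection from a pair to the value of the variable. The *value* of this projection game is the largest fraction of edges whose projections a labeling respects. It is either 1 or at most $1-\xi$, for an absolute constant $\xi>0$.

By Rao (2011), the $r$-fold repetition of a projection game of value at most $1-\xi$ has value at most $(1-\xi/2)^{\Omega(\xi r)}$, whatever the alphabet. A constant $r=r(g,\varepsilon)$ therefore gives a projection game of value 1 or at most $\varepsilon/g^2$, whose degrees are bounded by a constant $d_0=d_0(g,\varepsilon)$.

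A test consists of a right vertex $v$ and edges $e_1,\dots,e_g$ at $v$. We list it $(d_0!/\deg v)^{g-1}$ times. In a uniformly random test, each $e_j$ is then a uniform edge, and the $e_j$ are independent and uniform among the edges at $v$ given $v$. Slot $(t,j)$ carries the projection of $e_j$. Slots with the same $j$ and the same left endpoint of $e_j$ form a group, whose size is at most $d_0(d_0!)^{g-1}$.

A labeling of value 1 makes all answers of each test agree. Conversely, fix a strategy and $j\ne j'$. Label the left vertices as the strategy does for index $j$. Label each right vertex by projecting the strategy's label for index $j'$ along a random incident edge. The expected fraction of respected edges equals the probability that answers $j$ and $j'$ agree. For an unsatisfiable formula this is at most $\varepsilon/g^2$. A union bound over pairs completes the proof. ∎

An *ordered diagram* is a layered deterministic branching program that reads each of the $K$ symbols once, in a fixed but arbitrary order.

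**Lemma 4.** *Let an ordered diagram accept a set $C$ with $\emptyset\ne C\ne\mathcal A^K$. In polynomial time we can build a deterministic, structured-decomposable PC with full support, of size linear in the diagram, in which a root edge has context $C$.*

*Proof.* Keep the nodes that lie on accepting paths. Replace each nonterminal node by a sum unit with one child for each remaining outgoing edge. That child is the product of the indicator of the edge's symbol and the unit of the next node, the latter being omitted in the last layer. The result is smooth and deterministic, splits its variables in the order of the diagram, and has support $C$.

Repeat the construction for rejecting paths, and join the two circuits under a root sum unit. ∎

For the dataset $\{x\}$, the flow of this root edge is $S_K(C\mid x)$. Hence an algorithm with error exponent $a$ yields a *mass estimator*, which approximates $S_K(C\mid x)$ within a factor $2^{aK}$ for every $C$ given by an ordered diagram. The empty and full sets are easily recognized and have known mass. The proofs below use the algorithm only through this estimator.

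### A.2 Proof of Theorems 1 and 2

Suppose that

$$\mathrm{Div}(S)+2a\le\Gamma-5\zeta\qquad\text{for some }\zeta>0.\tag{2}$$

We use the mass estimator to distinguish satisfiable games from discordant ones.

**Constants** Let $\lambda:=\lceil\log3q\rceil$ and $\kappa:=\zeta/\lambda$. Define

$$\eta_\ell:=\frac{H(Y_{1:\ell}\mid X_{1:\ell})+\log3}{\ell}-h_1,$$

which tends to 0 by Lem. 1. Choose, in this order:

- an integer $g\ge2$ with $h_g\ge h_\infty-\zeta$;
- a number $\varepsilon$, the reciprocal of an integer, with $(4+2\lambda)\varepsilon\le\zeta/2$;
- a positive multiple $\ell$ of $g/\varepsilon$ with

$$\frac g\varepsilon\Big(\eta_\ell+\frac2\ell\Big)\le\frac{\varepsilon\kappa}2.\tag{3}$$

Fix a conditional distribution $B$ on $\mathcal A^\ell$ with dyadic rational entries such that

$$B(y\mid x)\ge\tfrac13\max\{P_\ell(y\mid x),\,q^{-\ell}\}.\tag{4}$$

Any sufficiently close dyadic approximation of $\frac12(P_\ell+q^{-\ell})$ has this property. The table $B$ is finite, so it can be built into the reduction. All these choices depend only on the process and on $\zeta$.

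**Construction** Take a game from Lem. 3 for these $g$ and $\varepsilon$. Let $L$ be a positive multiple of $\ell$ with $g\log|\Sigma|\le\varepsilon L$, and set

$$K:=mL,\qquad w:=\varepsilon L/g,\qquad R:=4^w .$$

Then $w$ is a positive integer, and

$$|\Sigma|^{gm}\le2^{\varepsilon K},\qquad gm\le\varepsilon K,\qquad R^{gm}=2^{2\varepsilon K}.\tag{5}$$

Split $[K]$ into consecutive intervals $I_1,\dots,I_m$ of length $L$, and each interval into consecutive blocks of length $\ell$. *Strand* $(t,j)$ consists of the positions of $I_t$ congruent to $j$ modulo $g$. Write $y_{t,j}$ for the restriction of $y$ to this strand.

Sample $x$ from the law of $X_{1:K}$. Let $Q_t$ be the distribution on $\mathcal A^{I_t}$ that applies $B$ independently to each block of $x$ in $I_t$. Let $Q_{t,j}$ be its marginal on strand $(t,j)$. By (4), each block contributes a factor of at least $q^{-\ell/g}/3$ to this marginal, so

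$$Q_{t,j}(\cdot)\ge2^{-\lambda L/g}.\tag{6}$$

Define the *score* of $y\in\mathcal A^K$ by

$$s(y):=\sum_{t,j}\big\lfloor-\log Q_{t,j}(y_{t,j})\big\rfloor\in\{0,\dots,\lambda K\}.$$

For each $t\in[m]$ and $u\in\Sigma$, independently draw a list $\mathcal Z_{t,u}$ of $R$ independent samples from $Q_t$. Given a strategy, call strand $(t,j)$ of $y$ *matched* if $y_{t,j}$ is the restriction of a member of $\mathcal Z_{t,u}$, where $u$ is the answer of slot $(t,j)$. Define

$$C:=\{y:\text{some strategy leaves at most }\varepsilon gm\text{ strands of }y\text{ unmatched}\},$$

and let $C_i:=\{y\in C:s(y)=i\}$. We verify three statements.

• **Statement #1:** *An ordered diagram for each $C_i$ can be built in time $2^{O(L)}\mathrm{poly}(K)$, with constants independent of the parameter $k$ in Lem. 3.*

*Proof.* Read the strands group by group. The diagram stores the symbols read so far in the current group, of which there are at most $\Delta L$, together with two counters.

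At the end of a group, it adds to the first counter the least number of unmatched strands in that group over all its labels. It adds the group's contribution to the score to the second counter. Groups are labeled independently, so the first counter ends at the minimum over all strategies. The diagram accepts if the first counter is at most $\varepsilon gm$ and the second equals $i$.

Each layer has at most $q^{\Delta L}(gm+1)(\lambda K+1)$ nodes. Since $|\Sigma|$ and $R$ are $2^{O(L)}$, the transitions can be found by enumeration within the stated time. ∎

• **Statement #2:** *If the game is satisfiable and $K$ is large, then with probability at least $\kappa/2$ over $x$ and the lists, some $i$ satisfies $S_K(C_i\mid x)\ge2^{(2a+\zeta)K-i}$.*

*Proof.* Fix a strategy under which all answers of test $t$ equal $u_t$. For the analysis only, we couple the lists with a string $Y\sim P_K(\cdot\mid x)$.

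Proceed through $t=1,\dots,m$. Let $P^{(t)}$ be the conditional law, under $P_K(\cdot\mid x)$, of the symbols in $I_t$ given the earlier intervals of $Y$. Draw $Y_{I_t}$ and $\mathcal Z_{t,u_t}$ from the coupling of Lem. 2 for $P^{(t)}$ and $Q_t$. Draw all other lists independently.

Given the entire history, the new list always has law $Q_t^{\otimes R}$, and $Y_{I_t}$ has law $P^{(t)}$. Hence the lists have the joint law prescribed by the construction, and $(x,Y)$ has the law of $(X_{1:K},Y_{1:K})$.

By the chain rule for KL divergence, (4) and part 2 of Lem. 1,

$$\sum_t\mathbb E\,\mathrm{KL}(P^{(t)}\|Q_t)\le\frac K\ell\big(H(Y_{1:\ell}\mid X_{1:\ell})+\log3\big)-Kh_1=\eta_\ell K .$$

By Lem. 2 and (3), the expected number of tests $t$ with $Y_{I_t}\notin\mathcal Z_{t,u_t}$ is at most

$$\frac{\eta_\ell K+2m}w=m\cdot\frac g\varepsilon\Big(\eta_\ell+\frac2L\Big)\le\frac{\varepsilon\kappa m}2 .$$

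In every other test, all $g$ strands are matched. Markov's inequality gives

$$\Pr[Y\notin C]\le\kappa/2.\tag{7}$$

Next, consider $W:=s(Y)+\log S_K(Y\mid x)$. The distribution $Q_{t,j}$ is a product over blocks, and each factor depends on $x$ only through that block. Gibbs' inequality and part 3 of Lem. 1 therefore give

$$\mathbb E[-\log Q_{t,j}(Y_{t,j})]\ge(L/g)h_g .$$

Rounding loses at most $gm\le\zeta K$ in total, so $\mathbb E\,s(Y)\ge(h_\infty-2\zeta)K$. By (1) and (2), for large $K$,

$$\mathbb E[-\log S_K(Y\mid x)]\le(h_1+\mathrm{Div}(S)+\zeta)K\le(h_\infty-2a-4\zeta)K .$$

Thus $\mathbb EW\ge(2a+2\zeta)K$. Since $W\le\lambda K$ always,

$$\Pr[W\ge(2a+\zeta)K]\ge\zeta/\lambda=\kappa .$$

By (7), with probability at least $\kappa/2$ this event holds and $Y\in C$. In that case $i=s(Y)$ satisfies

$$S_K(C_i\mid x)\ge S_K(Y\mid x)\ge2^{(2a+\zeta)K-i}.\qquad∎$$

• **Statement #3:** *If the game is $\varepsilon$-discordant, then for every $x$, with probability at least $1-2^{-\zeta K/4}$ over the lists, all $i$ satisfy $S_K(C_i\mid x)\le2^{3\zeta K/4-i}$.*

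*Proof.* Fix $y$, a strategy, and a set $U$ of at most $\varepsilon gm$ strands. Let $J$ consist of the strands outside $U$ whose tests have pairwise distinct answers. At most $2\varepsilon gm$ strands lie outside $J$.

Distinct strands of $J$ refer to distinct lists, so they are matched independently. Strand $(t,j)$ is matched with probability at most $R\,Q_{t,j}(y_{t,j})$. By (6), the probability that all strands outside $U$ are matched is at most

$$R^{gm}\prod_{(t,j)\in J}Q_{t,j}(y_{t,j})\ \le\ R^{gm}\,2^{2\varepsilon\lambda K}\prod_{t,j}Q_{t,j}(y_{t,j})\ \le\ R^{gm}\,2^{2\varepsilon\lambda K-s(y)} .$$

There are at most $|\Sigma|^{gm}$ strategies and $2^{gm}$ sets $U$. By (5) and the choice of $\varepsilon$,

$$\Pr[y\in C]\le2^{(4+2\lambda)\varepsilon K-s(y)}\le2^{\zeta K/2-s(y)} .$$

The rule $S$ does not depend on the lists. Therefore

$$\mathbb E\sum_i2^iS_K(C_i\mid x)=\sum_yS_K(y\mid x)\,2^{s(y)}\Pr[y\in C]\le2^{\zeta K/2},$$

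and Markov's inequality proves the statement. ∎

**Deciding the game** Fix a rational $b$ with $a+3\zeta/4<b<a+\zeta$. Sample $x$ and the lists, and estimate every $S_K(C_i\mid x)$. Taking medians of $O(\log K)$ runs makes all $\lambda K+1$ estimates accurate with probability $1-o(1)$. Accept if the estimate for some $i$ is at least $2^{\lceil bK\rceil-i}$.

By Statement #2, a satisfiable game is accepted with probability at least $\kappa/2-o(1)$. The $o(1)$ term includes the error of the sampler for $x$. By Statement #3, a discordant game is accepted with probability $o(1)$. Repeating a constant number of times, and accepting if any repetition does, gives bounded error for all large $K$.

**Proof of Theorem 1** If $\mathrm{Div}(S)+2a<\Gamma$, then (2) holds for some $\zeta$. Use Lem. 3(a), taking disjoint copies of the game if necessary so that $m$ is at least the length of the formula. Since $|\Sigma|$ is bounded, $L$ can be constant. The procedure then decides 3SAT in randomized polynomial time. ∎

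**Proof of Theorem 2** Take $\zeta=\delta/5$ and use Lem. 3(b). Let $L$ be the least multiple of $\ell$ that is at least $gAN/(\varepsilon k)$. Then $K\to\infty$ with $N$, and $K\le A_kN$ for a constant $A_k$.

By Statement #1 and Lem. 4, the circuits have size and construction time $O_k(2^{A'N/k}\mathrm{poly}(N))$, where $A'$ does not depend on $k$. With the supposed algorithm, the total time is

$$O_k\big(2^{dA'N/k+\alpha A_kN}\,\mathrm{poly}(N)\big).$$

Choose $k\ge3dA'/\rho$, and then $\alpha=\rho/(3A_k)$. Neither choice depends on $S$ or $a$. The total time is $O(2^{\rho N})$, contradicting rETH. ∎

### A.3 Proof of Theorem 3

Put $\delta'=\delta/3$. By compactness there is a finite set $\mathcal V$ of strictly positive rational distributions on $\mathcal A$, including the uniform one, such that every distribution $\nu$ on $\mathcal A$ satisfies $v\ge2^{-\delta'}\nu$ for some $v\in\mathcal V$. Call the first such $v$ the *rounding* of $\nu$.

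**Part 1** Let $V_i$ be the rounding of $\Pr[Y_i=\cdot\mid\mathcal T]$. The $V_i$ are $\mathcal T$-measurable and jointly stationary with $(X,Y)$, and

$$\mathbb E[-\log V_i(Y_i)]\le h_\infty+\delta'.$$

We claim that $H(V_{1:M}\mid X_{1:M})=o(M)$. This is a conditional form of the classical fact that the tail σ-field has zero entropy (Rokhlin and Sinai, 1961). To prove it, write

$$H(V_{1:M}\mid X_{1:M})=I(V_{1:M};Y_{1:M}\mid X_{1:M})+H(V_{1:M}\mid X_{1:M},Y_{1:M}).$$

Since $V_{1:M}$ is a function of $(X,Y_{\le0})$, the first term is at most

$$H(Y_{1:M}\mid X_{1:M})-H(Y_{1:M}\mid X,Y_{\le0})=H(Y_{1:M}\mid X_{1:M})-Mh_1=o(M).$$

Since $V_0$ is a finite-valued function of $(X,Y)$, we have $H(V_0\mid X_{-r:r},Y_{-r:r})\to0$. By subadditivity the second term is also $o(M)$, which proves the claim.

For $x\in\mathcal A^M$, let $\mathcal L(x)\subseteq\mathcal V^M$ consist of the all-uniform sequence and every $v$ with $\Pr[V_{1:M}=v\mid X_{1:M}=x]\ge2^{-\delta'M}$. Then $|\mathcal L(x)|\le2^{\delta'M}+1$. The claim and Markov's inequality give $\Pr[V_{1:M}\notin\mathcal L(X_{1:M})]=o(1)$.

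Soften a block $x$ by the uniform mixture of the product distributions $v_1\otimes\dots\otimes v_M$ with $v\in\mathcal L(x)$. To bound its loss, use the component $V_{1:M}$ when it is present and the uniform component otherwise. The expected negative log-probability of $Y_{1:M}$ is then at most

$$\delta'M+1+M(h_\infty+\delta')+o(1)\cdot M\log q .$$

Fix $M$ so large that this is at most $M(h_\infty+\delta)$ and that $2^{\delta'M}+1\le2^{\delta M}$. Let $S_K$ soften consecutive blocks of length $M$ independently, and use the uniform distribution on the remaining positions. By (1), $\mathrm{Div}(S)\le\Gamma+\delta$. Expanding the product gives at most $2^{\delta K}$ fully factorized components, all read from a fixed finite table. Fact 1 gives the running time.

**Part 2** Here $h_\infty=H(Y_0\mid X)$. Choose $r$ with $H(Y_0\mid X_{-r:r})\le h_\infty+\delta'$. Soften the positions independently. Position $i$ uses the rounding of $\Pr[Y_i=\cdot\mid X_{i-r:i+r}=x_{i-r:i+r}]$. It uses the uniform distribution instead if this window leaves $[K]$ or has probability zero. By (1), $\mathrm{Div}(S)\le\Gamma+2\delta'$.

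**Part 3** Let $S^0$ be the rule of part 2 with $\mathrm{Div}(S^0)\le\Gamma+\delta/2$. Choose a rational $b\in[0,a)$ with $2(a-b)\le\delta/2$, and set $T:=2^{\lfloor bK\rfloor}$. Define

$$S_K(y\mid x):=\tfrac12\min\{P_K(y\mid x),\,T^2S^0_K(y\mid x)\}+\tfrac12(1+r_x)\,S^0_K(y\mid x),$$

where $r_x\in[0,1]$ is chosen to normalize $S_K(\cdot\mid x)$. Then $\frac12S^0_K\le S_K\le2T^2S^0_K$. Multiplying the flows of $S^0$ by $T$ therefore approximates the flows of $S$ within a factor $2T$, which is at most $2^{aK}$ for large $K$.

We also have

$$\log\frac{P_K}{S_K}\le1+\Big(\log\frac{P_K}{S^0_K}-2\lfloor bK\rfloor\Big)^+ .$$

Apply the Shannon–McMillan theorem to $(X,Y)$ and to $X$, and the ergodic theorem to the logarithms of the factors of $S^0$. This shows that $\frac1K\log(P_K/S^0_K)$, evaluated on the process, converges in $L^1$ to $\mathrm{Div}(S^0)$. Hence

$$\mathrm{Div}(S)\le(\mathrm{Div}(S^0)-2b)^+\le\Gamma+\delta/2-2b\le\Gamma+\delta-2a.\qquad∎$$

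### A.4 Proof of Corollaries 1 and 2

**Corollary 1** The process $X\equiv0$, $Y=E$ is samplable, and $\mathrm{Div}(S^E)=0$. The second case is therefore an instance of Thm. 1.

For the first case, include the emitted symbol in the hidden state, so that $E$ is a function of a stationary finite Markov chain. Up to null sets, the tail σ-field of such a chain is generated by the cyclic subclass containing its state at time 0 (Blackwell and Freedman, 1964). Applying this to the reversed chain shows that $\mathcal T$ has finitely many atoms, each a union of cyclic subclasses. The shift permutes these atoms.

If $\Gamma(E)=0$, then by Lem. 1 the $E_i$ are independent on each atom. Their marginals there are periodic in $i$. These marginals and the probabilities of the atoms are rational. Applying Fact 1 to each atom gives the running time. ∎

**Corollary 2** We turn a parameter algorithm into a mass estimator. Let an ordered diagram accept a nonempty set $C$. We choose a string $y\in C$ one symbol at a time. Write $C^{(i)}$ for the set of members of $C$ that begin with $y_{1:i}$, so that $C^{(0)}=C$.

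At step $i$, partition $C^{(i-1)}$ according to the $i$-th symbol. Each nonempty part is accepted by a restriction of the diagram, and so is the support of a PC as in Lem. 4. Join these PCs under one sum unit. Then join that unit under a root with a PC for the complement of $C^{(i-1)}$, if the complement is nonempty.

For the dataset $\{x\}$, the maximum-likelihood parameters of the inner sum unit are the conditional probabilities of the parts given $C^{(i-1)}$, under $S_K(\cdot\mid x)$. Let $y_i$ be the symbol with the largest estimated parameter $\hat\theta_i$, and let $\theta_i$ be the true value. Then $\hat\theta_i\ge1/q-\delta\ge3/(4q)$. Hence $|\theta_i/\hat\theta_i-1|\le4q\delta/3\le1/3$, which gives $|\log(\theta_i/\hat\theta_i)|\le3q\delta$.

The true parameters telescope:

$$\prod_{i=1}^K\theta_i=\frac{S_K(y\mid x)}{S_K(C\mid x)} .$$

Thus $S_K(y\mid x)/\prod_i\hat\theta_i$ estimates $S_K(C\mid x)$ within a factor $2^{3q\delta K}$. Taking medians makes all $K$ steps accurate with probability at least $2/3$. Since $\mathrm{Div}(S)+6q\delta<\Gamma$, the proof of Thm. 1 gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
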